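# Minimax estimation of the spectrum of the ratio of two covariance matrices from fewer observations than variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Sigma_1,\Sigma_2$ be $p\times p$ covariance matrices, observed through independent samples of sizes $n_1\ge n_2$ with $n_1+n_2\le(1-\delta)p$. Suppose that the eigenvalues of $\Sigma_1$ and of $\Sigma_2\Sigma_1^{-1}$ lie in known intervals $[1/\kappa,1]$ and $[a,b]$, where $\kappa$ may grow with $p$. The standardized observations have independent entries with bounded fourth moments. We show that the minimax risk for the spectrum of $\Sigma_2\Sigma_1^{-1}$ under normalized $L_1$ loss has order $\min(1,\rho)$, where
$$\rho=\frac{\sqrt\kappa\,\ln(p/n_1)+\ln(n_1/n_2)}{\ln p}.$$
If $p/n_1\to\infty$ and $\rho\to0$, the risk is asymptotic to $\pi(b-a)\rho/8$. If instead both sample sizes are proportional to $p$, uniformly consistent estimation is possible exactly when $\kappa=o(\ln^2p)$. In that regime the same threshold governs every nonconstant continuous linear spectral statistic of the ratio.

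*Keywords:* Condition number, Incomplete polynomials, Minimax lower bound, Spectrum estimation, Two-sample problem, Weyl calculus.

## 1. Introduction

The eigenvalues $d_1\le\dots\le d_p$ of $\Sigma_2\Sigma_1^{-1}$ determine every affine invariant comparison of two covariance matrices. Wen [19], extending the one-sample methods of [6, 12], estimated them consistently when $p/n_1\to c_1<1$ and $p/n_2\to c_2\ne1$. His assumptions restrict only the ratio, so $\Sigma_1$ may be arbitrarily ill conditioned. His method does need the inverse of the first sample covariance matrix. The covariance distance estimators of Couillet et al. [3] need it too, and these authors leave the case $c_1>1$ open. Polynomial approximation is used in [17] to relax their sample size requirements.

This article determines how much of the freedom in $\Sigma_1$ survives when the two samples together are smaller than the dimension. We fix $0<a<b$, $\beta\ge3$ and $\delta\in(0,1)$, and allow $n_1,n_2$ and $\kappa\ge1$ to depend on $p$.

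**Assumption 1.** The observations are the columns of $\Sigma_1^{1/2}X$ and $\Sigma_2^{1/2}Y$, where $X$ is $p\times n_1$ and $Y$ is $p\times n_2$. All entries of $X,Y$ are real and independent, with mean 0, variance 1 and fourth moment at most $\beta$.

**Assumption 2.** $\kappa^{-1}I\preceq\Sigma_1\preceq I$ and $a\Sigma_1\preceq\Sigma_2\preceq b\Sigma_1$.

**Assumption 3.** $1\le n_2\le n_1$, and $N=n_1+n_2$ satisfies $N\le(1-\delta)p$.

With the loss function of [19], the minimax risk is
$$R_p=\inf_{\hat{\mathbf d}}\ \sup\ \mathrm E\,\frac1p\sum_{i=1}^p|\hat d_i-d_i|.$$
The supremum is over Assumptions 1 and 2. The infimum is over all estimators, which may use $a,b,\beta,\kappa$. Put
$$\Lambda=\sqrt\kappa\,\ln(p/n_1)+\ln(n_1/n_2),\qquad \rho=\Lambda/\ln p .$$

Under Assumption 3, Theorem 1 shows that $R_p$ has order $\min(1,\rho)$. Theorem 2 gives the exact asymptotics
$$R_p\sim\frac\pi8(b-a)\rho\qquad\text{when } p/n_1\to\infty \text{ and } \rho\to0 .$$
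Theorem 3 returns to proportional asymptotics. In this model the restriction $c_1<1$ can be removed for all $c_1,c_2$ if $\kappa=o(\ln^2p)$. When $1/c_1+1/c_2<1$, no weaker bound on $\kappa$ suffices.

The closest earlier bounds are due to Kong and Valiant. For one covariance matrix, they estimate the spectrum from $p^{1-o(1)}$ observations [10], using the cycle statistics of [14]. Their error bound has order $\ln\ln p/\ln p$ in the proportional regime. For the unexplained variance in regression, they approximate an inverse covariance matrix by polynomials of degree proportional to $\sqrt\kappa$, and they prove an impossibility result for unrestricted covariance [11]; see also [18]. We know of no earlier matching bounds in $\kappa$, or exact constant, for the spectrum of the ratio.

Our estimator uses the same cycle statistics. The lower bound uses moment matching priors [2, 13] and the difficulty of detecting a weak rank one perturbation [5, 9]. The exact factor $\sqrt\kappa$ in both bounds comes from Lorentz's incomplete polynomials [15, 16]. We transfer scalar approximations to noncommuting matrices by the Weyl calculus [1]. A related reduction of trace problems to the commuting case is due to Heinävaara [7].

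Section 2 collects the analytic tools. Section 3 constructs the estimator. Section 4 constructs the unfavorable priors and states the main theorems. Proofs are in the Appendix.

We write $\bar d=(a+b)/2$, $h=(b-a)/2$ and $d_i=\bar d-h\cos\theta_i$, where $0\le\theta_1\le\dots\le\theta_p\le\pi$. The empirical distribution of the $d_i$ is $D_p$. For distribution functions, $W_1(F,G)=\int|F-G|$. The Chebyshev polynomials are $T_k$, the rising and falling factorials are $(x)_k$ and $[x]_k$, and $\mathbf i=\sqrt{-1}$. Positive constants $c,C$ depend only on $a,b,\beta,\delta$, while $C_\varepsilon$ may also depend on $\varepsilon$.

## 2. Some preliminary results

### 2.1. A joint spectral distribution for two matrices

Let $A=\Sigma_1$, $B=(\bar d\,\Sigma_1-\Sigma_2)/h$ and
$$\Delta=\{(x,y):1/\kappa\le x\le1,\ |y|\le x\}.$$
If $A$ and $B$ commute, their joint eigenvalues lie in $\Delta$. In general, the trace of the Weyl calculus provides a substitute for their joint eigenvalue distribution.

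**Lemma 1.** *Under Assumption 2, there is a Schwartz distribution $\mathcal W$ supported in $\Delta$ such that*

a) *$\mathcal W\{(\xi x+\eta y)^s\}=p^{-1}\mathrm{tr}(\xi A+\eta B)^s$ for all real $\xi,\eta$ and integers $s\ge0$;*

b) *$|\mathcal W(f)|\le\|\hat f\|_{L^1}$ for $f\in C_c^\infty(\mathbb R^2)$, where $\hat f$ is the Fourier transform;*

c) *$\mathcal W\{g(y/x)\}=p^{-1}\sum_i g(\cos\theta_i)$ for every polynomial $g$.*

### 2.2. Incomplete polynomials

If $g$ has degree $r$, multiplying $g(y/x)$ by a polynomial divisible by $x^r$ turns it into a polynomial in $(x,y)$. We want this multiplier to be close to 1 on $[1/\kappa,1]$. The next two lemmas show that the critical degree is $r\sqrt\kappa$. For fixed $\kappa$ this threshold is classical [15, 16]. We need estimates that are uniform in $\kappa$.

**Lemma 2.** *Let $\varepsilon\in(0,1)$, let $r\ge5/\varepsilon$ be an integer, and put $m=\lfloor(1+9\varepsilon)r\sqrt\kappa\rfloor$. There is a real polynomial $Q$ of degree at most $m$ such that $x^r$ divides $1-Q$, $|Q|\le5r$ on $[0,1]$, and*
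$$|x^jQ^{(j)}(x)|\le C_\varepsilon\frac{r^6e^{-\varepsilon^2r/6}}{\kappa x},\qquad j=0,1,2,\quad x\in J=\Big[\frac1{(1+\varepsilon)\kappa},\,1+\varepsilon\Big].\tag{1}$$

Call a signed measure $\mu$ on $[1/\kappa,1]$ *$(r,m)$-null* if it has total variation 1 and $\int x^k\,d\mu=0$ for $r\le k<m$. Write $\bar\mu=\int d\mu$.

**Lemma 3.**

a) *If $\varepsilon\in(0,1)$, $r\ge1$ and $m=\max\{r,\lfloor(1-\varepsilon)^2r\sqrt\kappa\rfloor\}$, there is an $(r,m)$-null measure with $\bar\mu\ge1-2\exp(-2\varepsilon^{3/2}r)$.*

b) *If $\kappa>1$ and $m\ge1$, there is a $(1,m)$-null measure with $\bar\mu\ge\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^m$.*

## 3. Estimation of the population eigenvalues

### 3.1. Constructing the estimator

Let $M_{jl}$ be the average of $p^{-1}\mathrm{tr}(\Sigma_{w_1}\cdots\Sigma_{w_{j+l}})$ over all words $w$ with $j$ ones and $l$ twos. Replace each factor by $zz^\top$, where $z$ is an observation from the corresponding sample, and average over all choices of distinct observations. For $j\le n_1$ and $l\le n_2$, this gives an unbiased estimator $\hat M_{jl}$.

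Take $\varepsilon,r,m,Q$ from Lemma 2. For $1\le k\le r$, expand
$$\{1-Q(x)\}\,T_k\Big(\frac{\bar d-z/x}{h}\Big)=\sum_{j,l\ge0}\alpha^{(k)}_{jl}x^jz^l .\tag{2}$$
Only terms with $l\le r$ and $j+l\le m$ occur. We estimate $\tau_k=p^{-1}\sum_i\cos k\theta_i$ by $\hat\tau_k=\sum_{j,l}\alpha_{jl}^{(k)}\hat M_{jl}$. Next, we estimate the empirical distribution function of the $\theta_i$ by the Favard sum
$$\hat G(t)=\frac t\pi+\frac1{r+1}\sum_{k=1}^r\cot\Big(\frac{k\pi}{2r+2}\Big)\hat\tau_k\sin kt .$$
Finally, let $\hat\theta_i$ be the Lebesgue measure of $\{t\in(0,\pi):\hat G(t)<i/p\}$, and set $\hat d_i=\bar d-h\cos\hat\theta_i$.

### 3.2. The risk of the estimator

**Proposition 1.** *Under Assumptions 1 and 2, suppose that $m\le n_2\le n_1\le p$. There is $C_0\ge1$, depending only on $a,b,\beta$, such that*
$$\mathrm E\,\frac1p\sum_{i=1}^p|\hat d_i-d_i|\le h\bigg\{\frac\pi{2r}+\frac\pi p+C_\varepsilon r^{11}e^{-\varepsilon^2r/6}+\frac{C_0^m}{p}\Big(\frac p{n_1}\Big)^{m/2}\Big(\frac{n_1}{n_2}\Big)^{r/2}\bigg\}.\tag{3}$$

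## 4. Lower bounds and the minimax risk

### 4.1. Two indistinguishable priors

Call probability measures $\Pi_+,\Pi_-$ on $[1/\kappa,1]\times[a,b]$ *$(r,m)$-matched* if, in coordinates $(x,d)$,
$$\mathrm E_{\Pi_+}\,x^j(xd)^l=\mathrm E_{\Pi_-}\,x^j(xd)^l\qquad\text{whenever } l<r \text{ or } j+l<m .\tag{4}$$
Their marginal laws in the variable $d$ are denoted by $\Pi_\pm^d$.

Fix an integer $q$ with $N<q<p$. Put $(x_i,d_i')=(1,b)$ for $i<q$, and draw $(x_i,d_i')$ independently from $\Pi_\pm$ for $q\le i\le p$. With an independent Haar orthogonal matrix $O$, set
$$\Sigma_1=O\,\mathrm{diag}(x_i)\,O^\top,\qquad\Sigma_2=O\,\mathrm{diag}(x_id_i')\,O^\top .$$
These pairs commute and satisfy Assumption 2. Let $\mathbb P_\pm$ be the resulting mixture laws of normally distributed data. Let $R_p^\circ\le R_p$ be the minimax risk restricted to normal data and commuting pairs.

**Proposition 2.** *Let $\Pi_\pm$ be $(r,m)$-matched, and let $k$ be an integer with $0\le k\le r\le m\le p^{1/5}$. Suppose that $n_2\ge\sqrt p$ and $q-N\ge\sqrt p$, and put*
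$$\chi=\binom mk\Big(\frac{n_2}N\Big)^k\Big(\frac Nq\Big)^m\Big(1-\frac Nq\Big)^{-k-1}.\tag{5}$$
*For $p$ larger than an absolute constant, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le p\sqrt\chi$, and*
$$R_p^\circ\ge\frac12\Big(1-\frac qp\Big)(1-p\sqrt\chi)\,W_1(\Pi_+^d,\Pi_-^d)-\frac h{\sqrt p}.\tag{6}$$

Matched measures are built from Lemma 3 and the following reweighted Chebyshev node construction; compare [10].

**Lemma 4.** *There are probability measures $\nu_\pm$ on $[a,b]$ with equal moments of all orders less than $r$ and with $W_1(\nu_+,\nu_-)\ge\{1-o(1)\}\pi h/r$ as $r\to\infty$.*

Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition of an $(r,m)$-null measure. Given $\nu_\pm$ with equal moments of orders less than $r$, define
$$\Pi_\pm=\mu^+\otimes\nu_\pm+\mu^-\otimes\nu_\mp .\tag{7}$$
Then $\Pi_+-\Pi_-=\mu\otimes(\nu_+-\nu_-)$. This annihilates $x^{j+l}d^l$ through its second factor if $l<r$, and through its first factor if $r\le j+l<m$. Hence (4) holds. Moreover,
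$$W_1(\Pi_+^d,\Pi_-^d)=|\bar\mu|\,W_1(\nu_+,\nu_-).\tag{8}$$

### 4.2. The minimax risk

**Theorem 1.** *Under Assumptions 1–3, there are $c,C,p_0$, depending only on $a,b,\beta,\delta$, such that for all $p\ge p_0$ and $\kappa\ge1$,*
$$c\min(1,\rho)\le R_p^\circ\le R_p\le C\min(1,\rho).$$

**Theorem 2.** *Under Assumptions 1–3, suppose that $p/n_1\to\infty$ and $\rho\to0$. Then both $R_p$ and $R_p^\circ$ equal*
$$\{1+o(1)\}\,\frac{\pi(b-a)}8\cdot\frac{(\sqrt\kappa-1)\ln(p/n_1)+\ln(p/n_2)}{\ln p}.$$

**Remark 1.** The case $\kappa=1$ is the one-sample problem, since $\Sigma_1=I$ is then known. For equal sample sizes in the regime of Theorem 2, not knowing $\Sigma_1$ therefore multiplies the risk asymptotically by exactly $\sqrt\kappa$. Knowing that the matrices commute, or that the data are normal, brings no first order gain.

### 4.3. The threshold for consistency

**Theorem 3.** *Under Assumptions 1 and 2, let $p/n_i\to c_i\in(0,\infty)$ for $i=1,2$. Then $R_p=O(\sqrt\kappa/\ln p)$. Suppose also that $1/c_1+1/c_2<1$, and let $f$ be continuous and nonconstant on $[a,b]$. Then the following are equivalent:*

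a) *$\kappa=o(\ln^2p)$;*

b) *$R_p\to0$;*

c) *$p^{-1}\sum_if(d_i)$ has an estimator whose maximal mean absolute error tends to 0.*

Statement c) covers the normalized Kullback–Leibler divergence, Bhattacharyya distance and squared Fisher distance studied in [3].

### 4.4. Comparison with estimating the matrices individually

Wen [19] reports simulations in which separate estimates of two ill conditioned matrices give a poor estimate of the spectrum of their ratio. In our regime the obstruction persists even when both individual spectra are known to polynomial accuracy.

**Proposition 3.** *Under Assumptions 1–3, let $\kappa\ge b/a$ and let $p$ be large. There are distributions $H_1,H_2$, depending on $p,n_1,n_2,\kappa$, with the following property. Restrict the model to normal data and commuting pairs for which the spectral distribution of $\Sigma_i$ is within Kolmogorov distance $p^{-1/3}$ of $H_i$, $i=1,2$. The minimax risk is still at least $c\min\{1,\sqrt\kappa\ln(p/N)/\ln p\}$.*

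**Remark 2.** Our lower bounds require $N/p$ to stay below 1 by a fixed margin. In the proportional regime we determine the order of the risk, but not its constant. The estimator serves to show that the lower bounds are attained, and we make no claim about its computational efficiency.

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of Lemma 1

The function $\varphi(\xi,\eta)=p^{-1}\mathrm{tr}\exp\{\mathbf i(\xi A+\eta B)\}$ is entire. By Assumption 2, $(v^*Av,v^*Bv)\in\Delta$ for every complex unit vector $v$. Since $\|e^Z\|\le\exp\lambda_{\max}\{(Z+Z^*)/2\}$,
$$|\varphi(\xi,\eta)|\le\exp\max_{(x,y)\in\Delta}(-x\,\mathrm{Im}\,\xi-y\,\mathrm{Im}\,\eta).$$
The set $\Delta$ is compact and convex. By the Paley–Wiener–Schwartz theorem [8, Theorem 7.3.1], an entire function with this bound equals $\mathcal W\{e^{\mathbf i(\xi x+\eta y)}\}$ for a distribution $\mathcal W$ supported in $\Delta$. Taylor expansion gives a). Fourier inversion and $|\varphi|\le1$ on $\mathbb R^2$ give b).

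For real $|w|<1/2$, the series $\ln(x-wy)=-\sum_{k\ge1}(1-x+wy)^k/k$ converges with all derivatives near $\Delta$. Thus a) gives
$$\mathcal W\{\ln(x-wy)\}=p^{-1}\ln\det(A-wB).$$
Subtract the case $w=0$. Since $A^{-1}B$ has eigenvalues $\cos\theta_i$, we obtain $\mathcal W\{\ln(1-wy/x)\}=p^{-1}\sum_i\ln(1-w\cos\theta_i)$. Comparing powers of $w$, together with $\mathcal W(1)=1$, proves c). □

### A.2. Proof of Lemma 2

Put $s=\lceil\varepsilon r\rceil\le r$ and $M=\lceil(1+\varepsilon)(r+2s)\sqrt\kappa\rceil$. With $K(\phi)=\sum_{|j|\le r+s}e^{2\mathbf ij\phi}$, define
$$Q_1(x)=\frac1\pi\int_{-\pi/2}^{\pi/2}T_M(1-2x\sin^2\phi)\,K(\phi)\cos^{2s}\phi\,d\phi .$$
For $k\le r$, integration against $K/\pi$ evaluates $\sin^{2k}\phi\cos^{2s}\phi$ at 0. Hence $x^r$ divides $1-Q_1$. Also $\deg Q_1\le M$, and $|Q_1|\le5r$ on $[0,1]$.

Let $x=u^2$ with $(r+2s)/M\le u\le1$. For real $\phi$, the Chebyshev factor is the real part of $\exp\{2\mathbf iM\arcsin(u\sin\phi)\}$. Put
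$$\gamma=\frac{s}{2(r+2s)}\le\frac14 .$$
The sine maps the rectangle $|\mathrm{Re}\,\phi|\le\pi/2$, $0\le\mathrm{Im}\,\phi\le\gamma$ into the closed upper half-plane. On that half-plane, arcsin is continuous, is holomorphic in the interior, and has nonnegative imaginary part. We may therefore move the integral to the other three sides of the rectangle.

At $\phi=\alpha+\mathbf i\gamma$, put $v=\cos\alpha$. Then $\mathrm{Im}(u\sin\phi)=uv\sinh\gamma\ge\sinh(uv\gamma)$. Since $\mathrm{Im}\sin z\le\sinh\mathrm{Im}\,z$ in the upper half-plane, $\mathrm{Im}\arcsin(u\sin\phi)\ge uv\gamma$. Furthermore,
$$|K(\phi)|\le5re^{2(r+s)\gamma},\qquad|\cos\phi|^2=v^2+\sinh^2\gamma\le v+\gamma\le e^{v+\gamma-1}.$$
The modulus of the integrand is thus at most
$$5r\exp\{-2\gamma(r+2s)v+2\gamma(r+s)+s(v+\gamma-1)\}=5re^{-\gamma s}.$$
On the vertical sides the same estimates hold with $v=0$. As $\gamma s\ge\varepsilon^2r/6$, we conclude that
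$$|Q_1(x)|\le10re^{-\varepsilon^2r/6}\qquad\text{for } \{(1+\varepsilon)^2\kappa\}^{-1}\le x\le1 .$$

A second factor supplies decay in $\kappa x$. Let $\ell=\lceil\varepsilon\sqrt\kappa\rceil$ and $F(x)=\{1-T_\ell(1-2x)\}/(2\ell^2x)$. This polynomial has degree $\ell-1$, and
$$F(\sin^2z)=\frac{\sin^2\ell z}{\ell^2\sin^2z}.$$
So $F(0)=1$, and $0\le F\le\min\{1,1/(\ell^2x)\}$ on $(0,1]$. Put $Q_2=1-(1-F^3)^r$. Then $x^r$ divides $1-Q_2$, and $0\le Q_2\le\min(1,rF^3)$ on $[0,1]$.

Define $Q(x)=(Q_1Q_2)\{x/(1+\varepsilon)\}$. Its degree is at most
$$M+3r(\ell-1)\le\{(1+8\varepsilon)r+5\}\sqrt\kappa\le(1+9\varepsilon)r\sqrt\kappa .$$
The divisibility property and the bound on $[0,1]$ follow from those of the factors.

The polynomial $P(x)=(\kappa x)^3Q(x)$ is bounded on $J$ by $L=C_\varepsilon r^2e^{-\varepsilon^2r/6}$. Its degree is $O(r\sqrt\kappa)$, and $J$ has length at least $\varepsilon$. Markov's inequality gives $|P^{(j)}|\le C_\varepsilon(r^2\kappa)^jL$ on $J$ for $j\le2$. Since $r^2\kappa x\ge1$ on $J$, Leibniz's rule yields
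$$|x^jQ^{(j)}(x)|\le C_\varepsilon(\kappa x)^{-3}(r^2\kappa x)^2L,$$
which is (1). □

### A.3. Proof of Lemma 3

We use the classical maximum principle argument for incomplete polynomials. For $0<\sigma<1$, the function $v(x)=\{(\sigma^2-x)/(1-x)\}^{1/2}$ maps the complement of $[\sigma^2,1]$ in the Riemann sphere conformally onto the right half-plane. It satisfies $v(\infty)=1$ and $v(0)=\sigma$.

If $g$ has degree at most $m$ and is divisible by $x^r$, then
$$g(x)\Big(\frac{1-v}{1+v}\Big)^m\Big(\frac{\sigma+v}{\sigma-v}\Big)^r\tag{A.1}$$
is holomorphic on this domain and has boundary modulus $|g|$. Its modulus is therefore at most $\|g\|=\max_{[\sigma^2,1]}|g|$.

a) If $m=r$, take a point mass. Otherwise let $\sigma=1/\{(1-\varepsilon)\sqrt\kappa\}$, so that $m\sigma\le(1-\varepsilon)r$ and $\sigma<1$. Then $v(1/\kappa)=\sigma u$, where
$$u^2=\frac{1-(1-\varepsilon)^2}{1-1/\kappa}\in[\varepsilon,1).$$
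By convexity, $\mathrm{artanh}(\sigma u)\le\sigma\,\mathrm{artanh}\,u$. Hence
$$|g(1/\kappa)|\le\|g\|\exp\{2m\,\mathrm{artanh}(\sigma u)-2r\,\mathrm{artanh}\,u\}\le\eta\|g\|,\qquad\eta=e^{-2\varepsilon^{3/2}r}.$$
By the Hahn–Banach and Riesz theorems, evaluation of these polynomials at $1/\kappa$ is represented by a signed measure on $[\sigma^2,1]$ of total variation at most $\eta$. Subtract it from the point mass at $1/\kappa$ and normalize. The result is $(r,m)$-null, with $\bar\mu\ge(1-\eta)/(1+\eta)\ge1-2\eta$.

b) Use (A.1) with $\sigma=\kappa^{-1/2}$ and $r=0$. It gives $|g(0)|\le\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}^m\|g\|$ for all $g$ of degree at most $m$. Represent evaluation at 0 by a signed measure on $[1/\kappa,1]$ as before. This measure has mass 1 and annihilates $x,\dots,x^m$. Normalizing it proves the claim. □

## Appendix B. Proofs of the results in Section 3

We first need a variance bound whose constant grows only exponentially with the degree.

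**Lemma 5.** *Under Assumptions 1 and 2, if $j\le n_1\le p$ and $l\le n_2\le p$, then*
$$\mathrm E(\hat M_{jl}-M_{jl})^2\le C^{j+l}p^{-2}(p/n_1)^j(p/n_2)^l,$$
*where $C$ depends only on $b,\beta$.*

**Proof.** It suffices to treat one word, of length $s=j+l$. For an observation $z_i=\Sigma^{1/2}\xi_i$, write $z_iz_i^\top=\Sigma^{1/2}(I+E_i)\Sigma^{1/2}$ with $E_i=\xi_i\xi_i^\top-I$. Expanding the product expresses the estimation error as a sum of $2^s-1$ terms of the form
$$U=\frac1{p\,[n_1]_{j'}[n_2]_{l'}}\sum_{i_1,\dots,i_k}\mathrm{tr}(E_{i_1}G_1\cdots E_{i_k}G_k).$$
Here $j'\le j$, $l'\le l$ and $k=j'+l'\ge1$. The sum is over distinct observations, with the sample of each prescribed. The matrices $G_t$ are deterministic, and $\prod_t\|G_t\|\le\max(1,b)^s$.

For symmetric $G$, we have $\mathrm{Var}\{\mathrm{tr}(E_iG)\}\le\beta\|G\|_F^2$, while the variance for normal data is $2\|G\|_F^2$. The variable $U$ is affine in each of the independent centered matrices $E_i$. Replacing them one at a time by $\sqrt\beta$ times their normal counterparts therefore cannot decrease $\mathrm EU^2$. Since $U$ is homogeneous of degree $k$, we may assume normality at the cost of a factor $\beta^k$.

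In $\mathrm EU^2$, only pairs of tuples with the same underlying set contribute. Fix the first tuple and use
$$\mathrm E\{(E_i)_{uv}(E_i)_{u'v'}\}=\mathbf 1(u=u',v=v')+\mathbf 1(u=v',v=u').$$
Each trace has $2k$ index slots, carrying two perfect matchings. The matching $\mathfrak e$ joins the slots of each $E$ factor, and $\mathfrak g$ joins those of each $G$ factor. The terms of the expansion correspond to distinct bijections $\sigma$ between the two sets of slots that preserve $\mathfrak e$.

The term for $\sigma$ is a product of traces, one for each cycle of $\mathfrak g\cup\sigma^{-1}\mathfrak g$. Its modulus is at most $p^{\#\mathrm{cycles}}\prod_t\|G_t\|^2$. Because $\mathfrak e\cup\mathfrak g$ is a single cycle, a permutation preserving both matchings is determined by the image of one slot. Each matching $\sigma^{-1}\mathfrak g$ thus arises at most $2k$ times.

By Wick's formula for $\mathrm E\|\xi\|^{2k}$, the sum of $p^{\#\mathrm{cycles}(\mathfrak g\cup\mathfrak m)}$ over all perfect matchings $\mathfrak m$ is $p(p+2)\cdots(p+2k-2)\le(5p)^k$. Consequently
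$$\mathrm EU^2\le\beta^k\max(1,b)^{2s}\,\frac{2k(5p)^k}{p^2[n_1]_{j'}[n_2]_{l'}} .$$
Now use $[n]_t\ge(n/e)^t$ and Minkowski's inequality. □

### B.1. Proof of Proposition 1

*Bias.* Put $z=\bar dx-hy$. Lemma 1a) gives $\mathcal W(x^jz^l)=M_{jl}$. By (2) and Lemma 1c),
$$\tau_k-\mathrm E\hat\tau_k=\mathcal W\{Q(x)T_k(y/x)\}.$$

Let $\lambda$ range over the powers of two in $[1/(4\kappa),2]$. Choose smooth functions $\omega_\lambda$ supported in $J\cap[\lambda/2,2\lambda]$, with sum 1 near $[1/\kappa,1]$ and $|\omega_\lambda^{(j)}|\le C_\varepsilon\lambda^{-j}$ for $j\le2$.

For $k\le r$, we have $|T_k|\le3$ on $[-1-r^{-2},1+r^{-2}]$. A smooth cutoff and Markov's inequality give a function $g_k$ supported in this interval, equal to $T_k$ near $[-1,1]$, with $\|g_k\|_{C^2}\le Cr^4$.

The functions $f_\lambda(x,y)=\omega_\lambda(x)Q(x)g_k(y/x)$ sum to $Q(x)T_k(y/x)$ near $\Delta$. The dilate $f_\lambda(\lambda x,\lambda y)$ is supported in $[1/2,2]\times[-4,4]$. By (1), its $C^2$ norm is at most $C_\varepsilon r^{10}e^{-\varepsilon^2r/6}/(\kappa\lambda)$.

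The norm $\|\hat f\|_{L^1}$ is dilation invariant. In the plane it is bounded by a constant times the Sobolev $H^2$ norm, by the Cauchy–Schwarz inequality. Since $\sum_\lambda1/(\kappa\lambda)\le8$, Lemma 1b) gives
$$|\tau_k-\mathrm E\hat\tau_k|\le C_\varepsilon r^{10}e^{-\varepsilon^2r/6}.\tag{B.1}$$

*Random error.* A polynomial of degree $m$ bounded by $L$ on $[0,1]$ is bounded by $LC^m$ on $|x|=2$, by Bernstein's growth inequality. The sum of the moduli of its coefficients is then at most $2LC^m$. Applying this to $1-Q$ and $T_k$, and using $r\le m$, we get $\sum_{j,l}|\alpha_{jl}^{(k)}|\le C^m$ with $C$ depending only on $a,b$.

Since $(p/n_1)^j(p/n_2)^l=(p/n_1)^{j+l}(n_1/n_2)^l$, Lemma 5 yields
$$\mathrm E|\hat\tau_k-\mathrm E\hat\tau_k|\le C^mp^{-1}(p/n_1)^{m/2}(n_1/n_2)^{r/2}.\tag{B.2}$$

*Inversion.* Let $\psi$ be $2\pi$-periodic, with $\psi(u)=(\pi-u)/(2\pi)$ on $(0,2\pi)$. The theorem of Favard, Akhiezer and Krein on $L^1$ approximation of this function (see [4, Chapter 7]) gives
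$$\int_{-\pi}^\pi|\psi-\psi_r|=\frac\pi{2r+2},\qquad\psi_r(u)=\frac1{2r+2}\sum_{k=1}^r\cot\Big(\frac{k\pi}{2r+2}\Big)\sin ku .$$
Let $G$ be the empirical distribution function of the $\theta_i$. For almost every $t\in(0,\pi)$,
$$G(t)=\frac t\pi+\frac1p\sum_i\{\psi(t-\theta_i)+\psi(t+\theta_i)\}.$$
Replacing $\psi$ by $\psi_r$ gives the formula for $\hat G$ with $\tau_k$ in place of $\hat\tau_k$. As $|\psi-\psi_r|$ is even, the two shifted integrals over $(0,\pi)$ make up one period. Therefore
$$\int_0^\pi|\hat G-G|\le\frac\pi{2r+2}+2\sum_{k=1}^r|\hat\tau_k-\tau_k| .\tag{B.3}$$

Finally, $\theta_i$ is the measure of $\{G<i/p\}$. At most $p|\hat G(t)-G(t)|+1$ of the levels $i/p$ lie between $\hat G(t)$ and $G(t)$. Hence
$$\frac1p\sum_i|\hat d_i-d_i|\le\frac hp\sum_i|\hat\theta_i-\theta_i|\le h\Big(\int_0^\pi|\hat G-G|+\frac\pi p\Big).$$
Combining this with (B.1)–(B.3) proves (3). □

## Appendix C. Proofs of the results in Section 4

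### C.1. Proof of Proposition 2

The $p\times N$ data matrix has the law of $OZ$, where the rows of $Z$ are independent. Given $(x_i,d_i')$, row $i$ is centered normal with covariance $\mathrm{diag}(x_iI_{n_1},x_id_i'I_{n_2})$. We pass from $\mathbb P_+$ to $\mathbb P_-$ by changing the prior of one row at a time.

At each step, join the changing row to the first $q-1$ rows. Since $O$ is Haar distributed, rotating this $q\times N$ block by an independent Haar matrix does not alter the law of $OZ$. The remaining rows are independent of the block and have the same law before and after the step. It therefore suffices to compare the two laws of the rotated block.

Divide its last $n_2$ columns by $\sqrt b$. Given $(x,d)$ and a uniform unit vector $u\in\mathbb R^q$, the columns are independent and normal. Those from sample $i$ have covariance $I+\zeta_iuu^\top$, where
$$\zeta_1=x-1,\qquad\zeta_2=xd/b-1 .$$
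Both numbers lie in a compact subset of $(-1,0]$.

Let $L_\pm$ be the two mixture densities relative to the standard normal law, whose expectation is denoted by $\mathrm E_0$. A normal integral shows that the conditional densities for $(\zeta,u)$ and $(\zeta',u')$ have inner product
$$\prod_{i=1}^2\{1-\zeta_i\zeta_i'(u^\top u')^2\}^{-n_i/2}.$$
Expand this absolutely convergent series and use $\mathrm E(u^\top u')^{2s}=(1/2)_s/(q/2)_s$. We get
$$\mathrm E_0(L_+-L_-)^2=\sum_{j,l\ge0}\frac{(n_1/2)_j(n_2/2)_l}{j!\,l!}\frac{(1/2)_{j+l}}{(q/2)_{j+l}}\big(\mathrm E_{\Pi_+}\zeta_1^j\zeta_2^l-\mathrm E_{\Pi_-}\zeta_1^j\zeta_2^l\big)^2 .$$
The index set in (4) is closed under decreasing $j$ or $l$. So the last factor vanishes unless $l\ge r$ and $j+l\ge m$. In that case it is at most $1\le\binom lk$.

Using $(1/2)_s\le s!$ and Vandermonde's identity, we obtain
$$\mathrm E_0(L_+-L_-)^2\le\frac{(n_2/2)_k}{(N/2)_k}\sum_{s\ge m}\binom sk\frac{(N/2)_s}{(q/2)_s}.$$
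The last ratio is $\mathrm EV^s$ for $V\sim\mathrm{Beta}\{N/2,(q-N)/2\}$. Since $\binom{m+i}k\le\binom mk\binom{k+i}k$, the sum is at most
$$\binom mk\mathrm E\frac{V^m}{(1-V)^{k+1}}=\binom mk\frac{(N/2)_m}{(q/2)_m}\prod_{t=1}^{k+1}\frac{q+2m-2t}{q-N-2t}.$$
Our hypotheses give $m^2/\min(n_2,q-N)\le p^{-1/10}$. Hence $\mathrm E_0(L_+-L_-)^2\le2\chi$ for large $p$. Each of the at most $p$ steps costs at most $\sqrt\chi$ in total variation, which proves the first claim.

Let $\bar D_\pm$ be the prior means of $D_p$. Then $W_1(\bar D_+,\bar D_-)\ge(1-q/p)W_1(\Pi_+^d,\Pi_-^d)$. Also $\mathrm{Var}\,D_p(t)\le1/(4p)$ under each prior, so $\mathrm E_\pm W_1(D_p,\bar D_\pm)\le h/\sqrt p$.

If $\hat D$ is the empirical distribution of an estimator, its loss is at least $W_1(\hat D,D_p)$. Integrating the triangle inequality against the common part of $\mathbb P_+$ and $\mathbb P_-$ gives
$$\mathrm E_+W_1(\hat D,\bar D_+)+\mathrm E_-W_1(\hat D,\bar D_-)\ge\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}\,W_1(\bar D_+,\bar D_-).$$
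These inequalities prove (6). □

### C.2. Proof of Lemma 4

Let $r\ge3$, $s=\lceil\sqrt r\rceil$ and $M=r+2s$. Give the points $\phi_j=j\pi/M$, $0\le j<2M$, weights proportional to $\sin^{2s}\phi_j$. Let $\nu_+$ and $\nu_-$ be the laws of $\bar d-h\cos\phi_j$ conditional on even and odd $j$, respectively.

Each of the two equally spaced grids integrates trigonometric polynomials of degree less than $M$ exactly. Thus the normalizing constants agree, as do the moments of orders less than $r$. For the same reason, the weighted mean of $\sin^2\phi_j$ is $(2s+1)/(2s+2)$.

By the mean value theorem, the atom of $\nu_+$ with index $j$ lies at distance at least $(\pi h/M)(|\sin\phi_j|-\pi/M)$ from the support of $\nu_-$. Since $|\sin\phi|\ge\sin^2\phi$,
$$W_1(\nu_+,\nu_-)\ge\frac{\pi h}M\Big(\frac{2s+1}{2s+2}-\frac\pi M\Big)=\{1-o(1)\}\frac{\pi h}r .\qquad\square$$

### C.3. Proofs of Theorems 1 and 2

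*Upper bounds.* Fix $\varepsilon\in(0,1/2]$ and put
$$\Gamma=(1+9\varepsilon)\Big\{1+\frac{2\ln C_0}{\ln(p/n_1)}\Big\},\qquad r=\Big\lfloor\frac{2(1-\varepsilon)}{\Gamma\rho}\Big\rfloor .$$
Since $\ln(p/n_1)\ge\delta$, the number $\Gamma$ is bounded and $\rho\ge\delta\sqrt\kappa/\ln p$. In particular $m=O(\ln p)$.

If $\rho$ is below a small constant depending on $\varepsilon$, then $r\ge5/\varepsilon$. Also $n_2\ge\sqrt p\ge m$ for large $p$, because $\ln(p/n_2)\le\Lambda$. Proposition 1 applies, and the last term in braces in (3) is at most $p^{-1}e^{\Gamma r\Lambda/2}\le p^{-\varepsilon}$.

Taking $\varepsilon=1/2$ gives $R_p\le C\rho$ for small $\rho$. For other $\rho$, the constant estimator $\bar d$ has risk at most $h$. This proves the upper bound in Theorem 1.

Under the hypotheses of Theorem 2, $r\to\infty$ and $\Gamma\to1+9\varepsilon$. Hence
$$\limsup\frac{R_p}\rho\le\frac{\pi h}4\cdot\frac{1+9\varepsilon}{1-\varepsilon}.\tag{C.1}$$

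*Lower bound in Theorem 2.* Choose
$$q=\lceil\varepsilon p\rceil,\qquad k=r=\Big\lceil\frac2{(1-\varepsilon)^3\rho}\Big\rceil,\qquad m=\max\{r,\lfloor(1-\varepsilon)^2r\sqrt\kappa\rfloor\}.$$
Use (7) with the measures from Lemmas 3a) and 4. We have $r\to\infty$, $N/q\to0$ and $n_2=p^{1-o(1)}$. Moreover,
$$m\le r\sqrt\kappa=O\{\ln p/\ln(p/n_1)\}=o(\ln p).$$
Thus Proposition 2 applies. Since $n_1\le N\le2n_1$ and $\ln(p/n_1)=o(\ln p)$, formula (5) gives
$$\begin{aligned}\ln\chi&\le-m\ln(p/n_1)-r\ln(n_1/n_2)+C_\varepsilon m\\&\le-(1-\varepsilon)^2r\Lambda+o(\ln p)\\&\le-\Big\{\frac2{1-\varepsilon}-o(1)\Big\}\ln p .\end{aligned}$$
So $p\sqrt\chi\to0$. Also $\bar\mu\to1$ and $p^{-1/2}=o(\rho)$. By (6) and (8),
$$\liminf\frac{R_p^\circ}\rho\ge(1-\varepsilon)^4\,\frac{\pi h}4 .$$
Letting $\varepsilon\to0$ here and in (C.1) proves Theorem 2.

*Lower bound in Theorem 1.* Put $\Lambda_1=\sqrt\kappa\ln(p/N)$ and $\Lambda_2=\ln(p/n_2)$. Assumption 3 gives $\Lambda\le C(\Lambda_1+\Lambda_2)$. It is therefore enough to show that
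$$R_p^\circ\ge c\min(1,\Lambda_i/\ln p),\qquad i=1,2.\tag{C.2}$$

Increasing the sample sizes or decreasing $\kappa$ cannot increase the risk. Replace $n_i$ by $\max(n_i,\lceil\sqrt p\rceil)$, $\kappa$ by $\min(\kappa,\ln^2p)$ and $\delta$ by $\delta/2$. For large $p$, this preserves Assumption 3 and changes the right sides of (C.2) only by bounded factors.

With the new values, take $q=\lceil(1-\delta/2)p\rceil$. Then $q-N\ge\delta p/2$ and $N/q\le(N/p)^{1/2}$. Let $r_0$ be a sufficiently large constant integer.

For $i=1$, take $k=0$ and $r=r_0+\lceil48\ln p/\Lambda_1\rceil$, and use Lemma 3a) with $\varepsilon=1/2$. Then $\bar\mu\ge1/2$ and $r\sqrt\kappa/8\le m=O(\ln p)$. Hence
$$\chi\le(2/\delta)e^{-r\Lambda_1/16}\le(2/\delta)p^{-3}.$$
Lemma 4, (6) and (8) give $R_p^\circ\ge c/r$, as required.

For $i=2$, the claim follows from the case $i=1$ if $p/n_2<(2/\delta)^2$. Otherwise take $k=m=r=r_0+\lceil6\ln p/\Lambda_2\rceil$, and let $\mu$ be a point mass. Then
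$$\chi=\frac q{q-N}\Big(\frac{n_2}{q-N}\Big)^r\le\frac2\delta\Big(\frac{n_2}p\Big)^{r/2}\le\frac2\delta\,p^{-3}.$$
Again $R_p^\circ\ge c/r$. □

### C.4. Proof of Theorem 3

Discard observations until both samples have size $\min(n_1,n_2,\lfloor p/3\rfloor)$. Theorem 1 then gives $R_p=O(\sqrt\kappa/\ln p)$, so a) implies b). Clipping estimates to $[a,b]$ and using the uniform continuity of $f$ shows that b) implies c).

Suppose that a) fails. Along a subsequence, $\kappa\ge\lambda\ln^2p$ for some $\lambda>0$. Choose $\delta$ with $N\le(1-\delta)p$ for large $p$. Take
$$q=\lceil(1-\delta/2)p\rceil,\qquad r=1,\qquad k=0,\qquad m=\lceil3\ln p/\ln(q/N)\rceil .$$
Since $m=O(\sqrt\kappa)$, Lemma 3b) gives a $(1,m)$-null measure with $\bar\mu$ bounded away from zero. In (7), let $\nu_\pm$ be point masses at points $t_\pm$ with $f(t_+)\ne f(t_-)$.

Proposition 2 gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$. Under either prior, $\int f\,dD_p$ has variance $O(1/p)$. Its two prior means differ by at least $(1-q/p)\bar\mu\,|f(t_+)-f(t_-)|$, which is bounded away from zero. The last step of the proof of Proposition 2, applied to this scalar parameter, shows that c) fails. □

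### C.5. Proof of Proposition 3

Let $\lambda=\sqrt{a/b}$. Construct $\Pi_\pm$ as in the proof of (C.2) for $i=1$, with $[a,\sqrt{ab}]$ in place of $[a,b]$ and $\lambda\kappa$ in place of $\kappa$. By (7), these measures have the same marginal law of $x$.

Let $S(x,d)=(\lambda x,d/\lambda)$, and define
$$\Pi'_\pm=\tfrac12(\Pi_\pm+S_*\Pi_\mp),$$
where $S_*$ denotes the image measure. These laws are supported in $[1/\kappa,1]\times[a,b]$. They are $(r,m)$-matched, because $S$ multiplies $x^j(xd)^l$ by $\lambda^j$. They have the same law of $x$. Since $S$ preserves $xd$, they also have the same law of $xd$.

On $[a,\sqrt{ab})$, the difference of their distribution functions in $d$ is half that of $\Pi_\pm$. The separation in (6) is thus reduced by at most a factor two.

Let $H_i$ be the common prior mean of the spectral distribution of $\Sigma_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each prior gives probability $O\{\exp(-2p^{1/3})\}$ to pairs outside the restricted model. After clipping the estimator to $[a,b]$, the loss is at most $b-a$, so these pairs contribute negligibly to the Bayes risk. The proof of (C.2) for $i=1$ now gives the result. □

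## References

[1] R.F.V. Anderson, The Weyl functional calculus, J. Funct. Anal. 4 (1969) 240–267.

[2] T.T. Cai, M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011) 1012–1041.

[3] R. Couillet, M. Tiomoko, S. Zozor, E. Moisan, Random matrix-improved estimation of covariance matrix distances, J. Multivariate Anal. 174 (2019) 104531.

[4] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[5] R. Eldan, An efficiency upper bound for inverse covariance estimation, arXiv:1112.0669.

[6] N. El Karoui, Spectrum estimation for large dimensional covariance matrices using random matrix theory, Ann. Statist. 36 (2008) 2757–2790.

[7] O. Heinävaara, Tracial joint spectral measures, arXiv:2310.03227.

[8] L. Hörmander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, Berlin, 1990.

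[9] I.M. Johnstone, A. Onatski, Testing in high-dimensional spiked models, Ann. Statist. 48 (2020) 1231–1254.

[10] W. Kong, G. Valiant, Spectrum estimation from samples, Ann. Statist. 45 (2017) 2218–2247.

[11] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, arXiv:1805.01626.

[12] O. Ledoit, M. Wolf, Spectrum estimation: A unified framework for covariance matrix estimation and PCA in large dimensions, J. Multivariate Anal. 139 (2015) 360–384.

[13] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Relat. Fields 113 (1999) 221–253.

[14] Y. Li, H.L. Nguyen, D.P. Woodruff, On sketching matrix norms and the top singular vector, Proc. ACM–SIAM Symposium on Discrete Algorithms, 2014.

[15] G.G. Lorentz, Approximation by incomplete polynomials (problems and results), in: Padé and Rational Approximation, Academic Press, New York, 1977, pp. 289–302.

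[16] E.B. Saff, R.S. Varga, Uniform approximation by incomplete polynomials, Internat. J. Math. Math. Sci. 1 (1978) 407–420.

[17] M. Tiomoko, R. Couillet, Estimation of covariance matrix distances in the high dimension low sample size regime, Proc. IEEE CAMSAP, 2019.

[18] N. Verzelen, E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, Bernoulli 24 (2018) 3683–3710.

[19] J. Wen, Estimation of two high-dimensional covariance matrices and the spectrum of their ratio, J. Multivariate Anal. (2018), doi:10.1016/j.jmva.2018.06.008.
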